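\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\inter}{\operatorname{int}}

\title[Error of the backward reachability approach]
{Sharp Error Bounds for the Backward Reachability Approach to
State-Constrained Diffusions with Affine Jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}
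\subjclass[2020]{Primary: 93E20; Secondary: 49L20, 93B03, 60J76.}
\keywords{State constraints, jump diffusions, backward reachable sets,
level-set method, error bounds, maximal invariant sets.}

\begin{document}

\begin{abstract}
The backward reachability approach recovers the value of a state-constrained
control problem from the zero-level set of an auxiliary value function $W$. We
ask how far the sublevel set $\{W\le\eps\}$ lies from the backward reachable
set when the state can jump. We treat time-homogeneous diffusions with affine
jumps of finite intensity, a compact convex constraint and a $C^{1,1}$ terminal
cost. We assume that a feedback can switch off the Brownian noise and steer
inward at the boundary of the maximal invariant set of the jumps. For
uncontrolled jumps that preserve a compact subset of the interior of the
constraint, we determine the distance up to constant factors for every such
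system. Its order depends only on the constraint and the jumps. With finitely
many marks it is $\min_j\{r_j+(j+2)\eps^{1/(j+2)}\}$, where $r_j$ is the error
after $j$ steps of the classical recursion for the maximal invariant set. Thus
the order is $\eps^{1/(k+2)}$ if the recursion stops after $k$ steps, and no
H\"older bound holds if it never stops. The same dichotomy holds for separately
controlled jumps with finitely many marks and polyhedral data. When the jump is
a planar rotation, the order depends on the arithmetic of the angle, and the
convergence can be arbitrarily slow.
\end{abstract}

\maketitle

\section{Introduction}\label{S1}

Consider the cost
\[
J(t,a;u)=\Ex\Bigl[\int_t^T l(x_s,u_s)\dd s+m(x_T)\Bigr]
\]
of a controlled jump diffusion in $\R^n$,
\begin{equation}\label{sde0}
\mathrm{d}x_s=f(x_s,u_s)\dd s+\sigma(x_s,u_s)\dd B_s
+\int_E\chi(x_{s-},u_s,e)\,\tilde N(\mathrm{d}e,\mathrm{d}s),\qquad x_t=a.
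\end{equation}
Here $B$ is a Brownian motion and $\tilde N$ is the compensated version of an
independent Poisson random measure $N$ with intensity $\pi(\mathrm{d}e)\dd s$.
Call $u$ \emph{feasible} if, almost surely, $x_s$ belongs to a given closed set
$\Gamma$ for all $s\in[t,T]$. Let $V(t,a)$ be the infimum of $J$ over the
feasible controls. Moon \cite{Moon} studies $V$ by means of a second state,
\[
\mathrm{d}y_s=-l(x_s,u_s)\dd s+\alpha_s^\top\mathrm{d}B_s
+\int_E\beta_s(e)\,\tilde N(\mathrm{d}e,\mathrm{d}s),\qquad y_t=b,
\]
the \emph{backward reachable set}
\[
\mathcal R_t=\{(a,b): y_T\ge m(x_T)\text{ a.s.\ for some }(u,\alpha,\beta)
\text{ with $u$ feasible}\},
\]
and the \emph{auxiliary value function}
\begin{equation}\label{W}
W(t,a,b)=\inf_{u,\alpha,\beta}\Ex\Bigl[(m(x_T)-y_T)^+
+\int_t^T\dist(x_s,\Gamma)\dd s\Bigr].
\end{equation}
Assuming that this infimum is attained, he shows that
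$\mathcal R_t=\{W(t,\cdot,\cdot)=0\}$. He proposes to find $V$ by solving the
Hamilton--Jacobi--Bellman equation of $W$.

A computed $W$ is known only up to some error $\eps$, so in practice one
obtains a sublevel set. Its Hausdorff distance to $\mathcal R_t$ is
\begin{equation}\label{err}
\Err_t(\eps):=\sup\{\dist((a,b),\mathcal R_t): W(t,a,b)\le\eps\}.
\end{equation}
\emph{How large is $\Err_t(\eps)$?} Equivalently, how flat is $W$ where it
leaves zero? We answer this for affine jumps of finite intensity and a compact
convex $\Gamma$. The drift, the diffusion coefficient and the costs may be
nonlinear and nonconvex. We require a $C^{1,1}$ terminal cost (Lipschitz
suffices if $\sigma\equiv0$) and an inward pointing condition; see
Assumptions~\ref{A1}--\ref{A3}.

Let $K_j$ be the set of points from which $j$ successive jumps, with no motion
between them, can be kept in $\Gamma$. Put $K=\bigcap_jK_j$, and let $r_j$ be
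the Hausdorff distance between $K_j$ and $K$. Our first main result concerns
uncontrolled jumps that preserve a compact subset of $\inter\Gamma$. It says
that for every such system and every $t<T$,
\begin{equation}\label{main0}
\Err_t(\eps)\asymp\omega^{-1}(\eps),
\end{equation}
where $\omega$ is an explicit function built from $\Gamma$, $\chi$ and $\pi$
alone (Theorem~\ref{T1}). With finitely many marks, this becomes
\begin{equation}\label{main1}
\Err_t(\eps)\asymp\min_{j\ge0}\bigl\{r_j+(j+2)\,\eps^{1/(j+2)}\bigr\}
\end{equation}
(Theorem~\ref{T2}). Our second main result allows the jumps to have a control
of their own, for finitely many marks and polyhedral constraint and jump
control sets. If $k$ is the first index with $K_k=K$, then
\begin{equation}\label{main2}
\Err_t(\eps)\asymp\eps^{1/(k+2)},
\end{equation}
and if there is no such index, no H\"older bound holds (Theorem~\ref{T3}).

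The exponent counts jumps. A state at distance $h$ from $K$ can be brought back
in a time of order $h$. To be penalized, it may have to receive $k$ jumps
within that time, which has probability of order $h^k$. It then leaves $\Gamma$
by about $h$ for a time of about $h$. Hence $W$ can be as small as $h^{k+2}$.

Infinite flatness occurs in very simple models. If the jump halves one
coordinate of a planar state, $\Err_t(\eps)$ can be as large as
$\exp(-C\sqrt{\log(1/\eps)})$. If the jump is a rotation and $\Gamma$ is a
truncated half-plane, the exponent is $1/(q+1)$ when the angle is a fraction of
a turn with denominator $q\ge3$. For suitable irrational angles, no prescribed
rate holds (Section~\ref{Sex}).

The level-set approach used here is due to \cite{ABZ} for deterministic systems
and to \cite{BPZ} for diffusions, where it rests on the equivalence in
\cite{BD}. The work \cite{GPW} extends it to McKean--Vlasov dynamics and, for
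linear-convex problems, proves exactness without assuming that optimal controls
exist. Inward pointing conditions go back to \cite{Soner1,Soner2}. They yield
convergence of penalized values for deterministic systems \cite{CDL}, and
continuity of the constrained value for diffusions whose noise can be switched
off at the boundary \cite{IL,BN}. These results identify the constrained value,
but do not determine the order of \eqref{err}. The closest estimate that we
know for processes with jumps is in \cite[proof of Theorem~7]{Goreac}: for
piecewise deterministic processes, the expected penalty is bounded below by a
multiple of the squared (truncated) distance to the constraint. This
corresponds to the jump-free term of our function $\omega$, and it gives no
information on $\Gamma\setminus K$.

The sets $K_j$ come from discrete-time control. The recursion is that of
Bertsekas \cite{Bertsekas}, and its finite termination is the finite
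determination studied by Gilbert and Tan \cite{GT}; see also \cite{RT}. To our
knowledge, its speed has not previously been related to the growth of a
continuous-time value function.

The proof has two parts. We first show that no use of the drift or of the
Brownian noise can hide an excursion from $K$. We then turn an almost feasible
control into a feasible one, at a cost linear in the expected size of the
excursions. For this we insert short inward pauses and delete the corresponding
pieces of the noise. Such pauses are the classical device for constructing
neighbouring feasible trajectories of deterministic systems \cite{Soner1,FV}.
The comparison function that controls them is modelled on the test functions of
\cite{DI,IL}. We use neither viscosity solutions nor the existence of optimal
controls.

Section~\ref{S2} states the assumptions, and Section~\ref{S3} defines $\omega$.
Section~\ref{S4} bounds the penalty from below. Section~\ref{S5} contains the
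main results and the examples. The construction of feasible controls is carried
out in Section~\ref{S6}, and a technical lemma is proved in
Appendix~\ref{App}.

\section{Notation and Problem Statement}\label{S2}

\subsection{Notation}
We write $d_S$ for the Euclidean distance to a set $S$, $d:=d_\Gamma$, and
$\bar B(x,h)$ for a closed ball. Positive constants $c,C$ may change from line
to line. They may depend on the data and on $T-t$, but not on $a$, $b$, $\eps$
or the control. They do not depend on $j$ unless we say so. The relation
$\asymp$ means that the ratio of the two sides lies in $[c,C]$ for all small
values of the argument.

The noises $B$ and $N$ are defined on $[0,\infty)$. Controls for the initial
time $t$ are predictable for the augmented filtration of the increments after
$t$, and $\alpha,\beta$ are square integrable. The data do not depend on time,
so \emph{in all proofs we take $t=0<T$}.

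We use Hoffman's bound \cite{Hoffman}: for each matrix $H$ there is $C_H$ such
that $\dist(x,\{x':Hx'\le w\})\le C_H|(Hx-w)^+|$ for all $x$ and all $w$ for
which the set is nonempty.

\subsection{Problem Statement}
The control is a pair $u=(v,z)\in U_1\times U_2$. The first component acts
between the jumps and the second acts on the jumps:
\begin{equation}\label{sde}
\mathrm{d}x_s=g(x_s,v_s)\dd s+\sigma(x_s,v_s)\dd B_s
+\int_E[F_e(x_{s-},z_s)-x_{s-}]\,N(\mathrm{d}e,\mathrm{d}s).
\end{equation}
This is \eqref{sde0} with $\chi=F_e-x$ and $f=g+\int_E\chi\dd\pi$.

\begin{assumption}\label{A1}
\begin{enumerate}
\item[(i)] $0<\lambda:=\pi(E)<\infty$, and $F_e(x,z)=A_ex+G_ez+c_e$ with
bounded measurable coefficients.
\item[(ii)] $\Gamma$ is compact and convex, $U_1$ is compact, and $U_2$ is a
polytope.
\item[(iii)] $g,\sigma,l$ are continuous, and Lipschitz in $(x,z)$ uniformly in
$v$. The costs $l,m$ are nonnegative and $m$ is Lipschitz. Either $\nabla m$ is
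Lipschitz or $\sigma\equiv0$.
\end{enumerate}
\end{assumption}

Define a decreasing sequence of compact convex sets by $K_0=\Gamma$ and
\[
K_{j+1}=\{x\in\Gamma:\text{ there is $z\in U_2$ with $F_e(x,z)\in K_j$
for $\pi$-a.e.\ $e$}\}.
\]
Put
\[
K=\bigcap_jK_j,\qquad r_j=\max_{K_j}d_K,\qquad
k=\inf\{j\ge0:K_j=K\}\in\{0,1,\dots,\infty\}.
\]
It is convenient to set $K_{-1}=\R^n$ and $r_{-1}=\infty$.

\begin{assumption}\label{A2}
$K$ is nonempty. There is a Borel map $\bar v:\R^n\to U_1$ such that
$\gamma(x):=g(x,\bar v(x))$ and $\bar\sigma(x):=\sigma(x,\bar v(x))$ are
Lipschitz, $\bar\sigma$ vanishes near $\partial K$, and for each
$y\in\partial K$ we have $y+s\gamma(y)\in\inter K$ for some $s>0$.
\end{assumption}

\begin{assumption}\label{A3}
One of the following holds.
\begin{enumerate}
\item[(J1)] The jumps are uncontrolled, that is, $U_2$ is a point and
$F_e=F_e(x)$. Some nonempty compact set $S\subset\inter\Gamma$ satisfies
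$F_e(S)\subset S$ for all $e$.
\item[(J2)] $E$ is finite and $\Gamma$ is a polytope.
\end{enumerate}
\end{assumption}

When $E$ is finite, we assume that $\pi_{\min}:=\min_e\pi(\{e\})>0$.

\begin{remark}\label{Rem1}
Assumption~\ref{A2} is an inward pointing condition of the type used in
\cite{IL,BN}, imposed on $K$. It holds if $\inter K\ne\emptyset$ and the
controller can switch off $\sigma$ while choosing any small velocity: steer
toward an interior point of $K$. The set $S$ in (J1) can be a common fixed
point of the jumps in $\inter\Gamma$.
\end{remark}

\section{Reduction to the Jump Dynamics}\label{S3}
Assumptions~\ref{A1}--\ref{A3} are in force from now on.

\subsection{Elimination of the Additional Controls}
Let $D(t,a;u)=\Ex\int_t^Td(x_s)\dd s$ be the expected penalty. The next lemma
is the argument of \cite{BD,BPZ,Moon}.

\begin{lemma}\label{L1}
We have $W(t,a,b)=\inf_u\{(J(t,a;u)-b)^++D(t,a;u)\}$. Moreover,
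$(a,b)\in\mathcal R_t$ if and only if $J(t,a;u)\le b$ for some feasible $u$.
\end{lemma}

\begin{proof}
The mean of $m(x_T)-y_T$ is $J-b$ for every $(\alpha,\beta)$. By martingale
representation \cite[Section~5.3]{Applebaum}, some $(\alpha,\beta)$ makes this
variable a.s.\ equal to its mean. Both claims follow, the first by Jensen's
inequality.
\end{proof}

\subsection{The Safe Feedback}
Let $\Pi$ be the Euclidean projection onto $K$. Let $\mathcal C$ be the class
of convex functions $\R^n\to[0,\infty)$ that vanish on $K$. The following lemma
is proved in Appendix~\ref{App}.

\begin{lemma}\label{L2}
There are $s_0,\rho>0$ such that
\begin{equation}\label{inward}
\bar\sigma(y)=0\quad\text{and}\quad\bar B(y+s_0\gamma(y),\rho)\subset K
\qquad\text{whenever }d_{\partial K}(y)\le\rho.
\end{equation}
Use the feedback $\bar v$ on a jump-free time interval that starts at a point
where $d_K<\rho$. On this interval:
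\begin{enumerate}
\item[(i)] $\phi(x_s)$ is nonincreasing for every $\phi\in\mathcal C$;
\item[(ii)] the distance from $x_s$ to $K$, measured in any fixed norm,
decreases at a rate at least $c$ until it vanishes.
\end{enumerate}
\end{lemma}

For $y\in K$, the set
$Z(y)=\{z\in U_2:F_e(y,z)\in K\text{ for $\pi$-a.e.\ }e\}$ is a decreasing
intersection of nonempty compact convex sets, hence nonempty. The map $Z$ has
a closed graph, so the projection of $z$ onto $Z(y)$ is Borel in $(y,z)$. Let
$\bar z(y)$ be the element of $Z(y)$ of least norm. We call $(\bar v,\bar z)$
the \emph{safe feedback}. Since $z$ does not enter $g$ or $\sigma$, the
closed-loop equation is solved from one jump to the next. By Lemma~\ref{L2},
its solution stays in $K$. In particular, $V\le C$ on $K$.

\subsection{Properties of $\omega$}
Assume (J1) in this subsection. Let
\[
P\phi(x)=\int_E\phi(F_e(x))\,\pi(\mathrm{d}e),
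\]
and define
\begin{equation}\label{omega}
\Theta(h,x)=\sum_{j\ge0}\frac{h^{j+1}}{(j+1)!}P^jd(x),\qquad
\omega(h)=\min\{\Theta(h,x):d_K(x)=h\}.
\end{equation}
Let $\xi^x$ be the process that starts at $x$ and moves only by the jumps
$F_e$. Then $\Ex\,d(\xi^x_s)=\sum_j\exp(-\lambda s)\frac{s^j}{j!}P^jd(x)$, so
\begin{equation}\label{xi}
\exp(-\lambda h)\,\Theta(h,x)\le\Ex\int_0^hd(\xi_s^x)\dd s\le\Theta(h,x).
\end{equation}
By induction, $K_j=\{x:P^id(x)=0\text{ for }0\le i\le j\}$.

Testing on a countable dense subset of $K$ and discarding a null set of marks,
we may assume that $F_e(K)\subset K$ for all $e$. Hence $P$ preserves
$\mathcal C$. Also, every $A_e$ is nonexpansive for the norm $\|\cdot\|$ whose
unit ball is $K-K$. All products of the $A_e$ are therefore bounded by one
constant, and
\begin{equation}\label{Pj}
P^jd\le C\lambda^jd_K.
\end{equation}
We fix $x_*\in S\subset K$, and $r_*>0$ such that $\bar B(x,r_*)\subset\Gamma$
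for all $x\in S$.

\begin{lemma}\label{L3}
The function $\omega$ is an increasing homeomorphism of $[0,\infty)$, and
\begin{equation}\label{quad}
\omega(\mu h)\le\mu^2\omega(h),\qquad0\le\mu\le1.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{Pj}, $\Theta$ is continuous. It is positive when $h>0$ and
$x\notin K$. The points with $d_K(x)=h>0$ are the points $y+h\mathbf n$, where
$y\in\partial K$ and $\mathbf n$ is a unit outer normal at $y$. These pairs
form a compact set, so $\omega$ is continuous, and positive on $(0,\infty)$.
For $x_\mu=\Pi x+\mu(x-\Pi x)$ we have $d_K(x_\mu)=\mu d_K(x)$, and
$\phi(x_\mu)\le\mu\phi(x)$ for $\phi\in\mathcal C$. Hence
$\Theta(\mu h,x_\mu)\le\mu^2\Theta(h,x)$. This gives \eqref{quad}, which
implies the remaining claims.
\end{proof}

\section{Lower Estimates of the Penalty}\label{S4}

\begin{lemma}\label{L4}
Assume \textup{(J1)}. There is $c\in(0,1)$ such that, for $0<h\le T$,
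$d_K(a)\ge h$ and every control,
\[
\Ex\int_0^hd(x_s)\dd s\ge c\,\omega(ch).
\]
\end{lemma}

\begin{proof}
Let $\mathcal G$ be the $\sigma$-field generated by all of $N$. Adding
$\mathcal G$ to the filtration leaves $B$ a Brownian motion. Let $A_{\tau,s}$
be the ordered product of the matrices $A_e$ over the jumps in $(\tau,s]$. It
is $\mathcal G$-measurable and uniformly bounded, and
\[
x_s=\xi_s^a+\int_0^sA_{\tau,s}\,g(x_\tau,v_\tau)\dd\tau
+\int_0^sA_{\tau,s}\,\sigma(x_\tau,v_\tau)\dd B_\tau.
\]
We have $|\xi^a_s|\le C(1+|a|)$. Gronwall's lemma, applied conditionally on
$\mathcal G$, gives $\Ex[|x_s|^2\mid\mathcal G]\le C(1+|a|^2)$. Consequently
\[
\Ex[x_s\mid\mathcal G]=\xi_s^a+w_s,\qquad|w_s|\le C(1+|a|)s.
\]

Let $h'=ch$ with $c\le1/2$. Choose $\mu\in(0,1)$ such that
$a'=\mu a+(1-\mu)x_*$ satisfies $d_K(a')=h'$. Then
\[
\mu|a-x_*|=|a'-x_*|\le C,\qquad(1-\mu)|a-x_*|=|a-a'|\ge h/2.
\]
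Hence $\mu(1+|a|)\le C$ and $(1-\mu)^{-1}\le C/h$, with $C$ independent of $c$.
For $c$ small, it follows that $\mu|w_s|/(1-\mu)\le r_*$ when $s\le h'$. Since
the jumps are affine,
\[
\xi_s^{a'}=\mu(\xi_s^a+w_s)
+(1-\mu)\Bigl(\xi_s^{x_*}-\frac{\mu}{1-\mu}w_s\Bigr).
\]
The last bracket lies in $\Gamma$ because $\xi^{x_*}_s\in S$. Convexity of $d$
now yields
\[
d(\xi_s^{a'})\le d(\Ex[x_s\mid\mathcal G])\le\Ex[d(x_s)\mid\mathcal G],
\qquad s\le h'.
\]
Integrate and use \eqref{xi} to obtain the lower bound
$\exp(-\lambda T)\,\omega(h')$.
\end{proof}

Under (J2), let $\phi_0$ be the distance to $\Gamma$ in the maximum norm, and
put
\[
\phi_{j+1}(x)=\max\Bigl\{\phi_0(x),\ \min_{z\in U_2}\max_{e}
\phi_j(F_e(x,z))\Bigr\}.
\]
By induction, $\phi_j$ is a maximum of finitely many affine functions, it
dominates $\phi_0$, and its zero set is $K_j$. So $K_j$ is a polytope, and
Hoffman's bound gives $\phi_j\ge c_jd_{K_j}$ with $c_j>0$.

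\begin{lemma}\label{L5}
Assume \textup{(J2)} and fix $j\ge0$. There are $c,C,h_0>0$, depending on $j$,
such that for $0<h\le h_0$, every $a$ and every control,
\begin{multline*}
\Ex\int_0^hd(x_s)\dd s\ge c\,h^{j+1}\Bigl\{(\phi_j(a)-Ch)^+\\
+\Ex\int_0^{h/2}\bigl(\max_e\phi_j(F_e(x_s,z_s))-Ch\bigr)^+\dd s\Bigr\}.
\end{multline*}
\end{lemma}

\begin{proof}
Since $\phi_i\ge d/\sqrt n$ and $\Gamma$ is bounded, there is $C_1>0$ such that
$|\nabla\phi_i|\,|g|\le C_1(1+\phi_i)$ a.e.\ for $i\le j$. Take
$h_0=\min\{T,1/(2C_1)\}$ and
\[
\psi_i(s,x)=\bigl(\phi_i(x)-2C_1(h-s)\bigr)^+.
\]
This function is convex and Lipschitz. For $s\ge0$ we have
$\phi_i\le\psi_i+1$, and hence
$\partial_s\psi_i+\langle g,\nabla\psi_i\rangle\ge-C_1\psi_i$ a.e.

Apply It\^o's formula to a mollification of $\psi_i$. The second-order term is
nonnegative. The commutator with $g$ tends to zero uniformly, because $g$ and
$\psi_i$ are Lipschitz. With $C_2=C_1+\lambda+\pi_{\min}$ and
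$n_i(s)=\exp(C_2s)\,\Ex\psi_i(s,x_s)$, we obtain in the limit
\[
n_i(s)\ge n_i(0)+\pi_{\min}\int_0^s\exp(C_2\tau)\,
\Ex\bigl[\psi_i(\tau,x_\tau)+\max_e\psi_i(\tau,F_e(x_\tau,z_\tau))\bigr]\dd\tau.
\]
For $i<j$, the expression in square brackets is at least
$\psi_{i+1}(\tau,x_\tau)$. Thus $n_i(s)\ge\pi_{\min}\int_0^sn_{i+1}$. For $i=j$
and $s\in[h/2,h]$, the inequality shows that $n_j(s)$ is at least
$\min\{1,\pi_{\min}\}$ times the expression in braces in the statement, with
$C=2C_1$. Integrate $j+1$ times from $h/2$, and use $\psi_0\le d$ on $[0,h]$.
\end{proof}

Both lemmas show that
\begin{equation}\label{outside}
\inf_uD(0,a;u)>0\quad\text{for }a\notin K.
\end{equation}
In particular $\mathcal R_0\subset K\times\R$.

We now introduce the rate
\begin{equation}\label{rate}
\varrho(\eps)=
\begin{cases}
\omega^{-1}(\eps)&\text{under (J1)},\\
\eps^{1/(k+2)}&\text{under (J2) with }k<\infty.
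\end{cases}
\end{equation}
If both cases apply, either may be used. By \eqref{quad},
$\varrho(2\eps)\le\sqrt2\,\varrho(\eps)$, and $\eps\le C\varrho(\eps)$ for
$\eps\le1$. The infeasibility of a trajectory will be measured by
\[
\mathcal M=\sup_{0\le s\le T}\min\{d_K(x_s),T-s\}
\]
and by a process $\nu$. We set $\nu=0$ under (J1), and
$\nu_s=\min\{1,\max_ed_K(F_e(x_{s-},z_s))\}$ under (J2).

\begin{proposition}\label{P1}
Assume \textup{(J1)}, or \textup{(J2)} with $k<\infty$. For every $a$ and $u$,
\[
\Ex\mathcal M+\Ex\int_0^T\nu_s\dd s\le C\varrho(D(0,a;u)).
\]
\end{proposition}

\begin{proof}
Write $D=D(0,a;u)$. Given the past at a stopping time $\tau$, the state after
$\tau$ is a controlled trajectory started at $x_\tau$. So Lemmas~\ref{L4}
and~\ref{L5} apply conditionally.

Let $0<h\le T$, and let $\tau$ be the first time at which $d_K(x_s)\ge h$. On
$\{\mathcal M>h\}$ we have $\tau\le T-h$. Apply Lemma~\ref{L4} at $\tau$, or
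Lemma~\ref{L5} with $j=k$ and a small multiple of $h$. This gives
\[
D\ge c\,\varrho^{-1}(ch)\,\Pb(\mathcal M>h).
\]
If $D=0$, then $\mathcal M=0$ a.s. Otherwise put $h_*=\varrho(D)/c$. By
\eqref{quad} or by $k+2\ge2$, we have $\varrho^{-1}(ch)\ge(h/h_*)^2D$ for
$h\ge h_*$. Therefore
\[
\Ex\mathcal M\le h_*+C\int_{h_*}^\infty(h_*/h)^2\dd h\le C\varrho(D).
\]

Under (J2), apply Lemma~\ref{L5} with $j=k$ at the times $ih/2\le T-h$,
$i=0,1,\dots$, and add the results. We get
$\Ex\int_0^{T-h}(c\nu_s-Ch)^+\dd s\le CDh^{-k-1}$. Since $\nu\le1$,
\[
\Ex\int_0^T\nu_s\dd s\le C(h+Dh^{-k-1}),\qquad0<h\le h_0.
\]
Take $h=D^{1/(k+2)}$, or let $h\downarrow0$ if $D=0$. If $D^{1/(k+2)}>h_0$, the
bound follows from $\nu\le1$.
\end{proof}

\section{The Error of the Sublevel Sets}\label{S5}

\subsection{Main Results}
The upper bounds rest on the following estimate, whose proof occupies
Section~\ref{S6}.

\begin{theorem}\label{T0}
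Suppose that Assumptions~\ref{A1} and~\ref{A2} hold, together with
\textup{(J1)}, or with \textup{(J2)} and $k<\infty$. Let $u$ be any control and
$a\in\R^n$ any initial state, with associated $\mathcal M$ and $\nu$. Then for
every $a'\in K$,
\[
V(0,a')\le J(0,a;u)+C\Bigl(|a-a'|+\Ex\mathcal M+\Ex\int_0^T\nu_s\dd s\Bigr).
\]
\end{theorem}

Let $V_\eps(t,a)=\inf\{b:W(t,a,b)\le\eps\}$ be the value read off from a
sublevel set.

\begin{corollary}\label{C1}
Under the hypotheses of Theorem~\ref{T0}, let $t<T$. Then $V(t,\cdot)$ is
Lipschitz on $K$ and infinite outside $K$, and
\[
\{W(t,\cdot,\cdot)=0\}=\overline{\mathcal R_t}=\{(a,b):a\in K,\ b\ge V(t,a)\}.
\]
Moreover, for small $\eps>0$,
\begin{equation}\label{upper}
\Err_t(\eps)\le C\varrho(\eps),\qquad
0\le V(t,a)-V_\eps(t,a)\le C\varrho(\eps)\quad(a\in K).
\end{equation}
\end{corollary}

\begin{proof}
A feasible control has $D=0$. So Theorem~\ref{T0} and Proposition~\ref{P1} give
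the Lipschitz property, and \eqref{outside} gives $V=\infty$ outside $K$. By
Lemma~\ref{L1}, $\overline{\mathcal R_0}$ is the epigraph of $V(0,\cdot)$, and
$W$ vanishes on it.

Let $W(0,a,b)\le\eps$. Choose $u$ with $J\le b+2\eps$ and $D\le2\eps$. Since
$\mathcal M\ge\min\{d_K(a),T\}$, Proposition~\ref{P1} shows that
$d_K(a)\le C\varrho(\eps)$ when $\eps$ is small. Theorem~\ref{T0} then gives
$V(0,\Pi a)\le b+C\varrho(\eps)$. This proves \eqref{upper}. Letting
$\eps\downarrow0$ identifies the zero-level set.
\end{proof}

The first bound in \eqref{upper} is attained by every system that we consider.

\begin{theorem}\label{T1}
Suppose that Assumptions~\ref{A1} and~\ref{A2} and \textup{(J1)} hold. For
every $t<T$ we have $\Err_t(\eps)\asymp\omega^{-1}(\eps)$, with $\omega$ given
by \eqref{omega}.
\end{theorem}

\begin{proof}
Only the lower bound remains. Let $h=\omega^{-1}(\eps)$ be small, and let $x$
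attain the minimum in \eqref{omega}. Start from $a=\Pi x+\mu(x-\Pi x)$, where
$0<\mu\le1$, and use the feedback $\bar v$.

The jumps do not increase the distance to $K$ in the norm $\|\cdot\|$. By
Lemma~\ref{L2}, the state therefore stays in $\{d_K<\rho\}$, and it lies in $K$
from time $C\mu h$ onward. Fix $\mu$, independently of $h$, so that
$C\mu\le1$.

Condition on the jump times $\tau_1<\tau_2<\cdots$, and put $\tau_0=0$. The
marks are then independent with law $\pi/\lambda$. For $\phi\in\mathcal C$ we
have $P\phi\in\mathcal C$, so Lemma~\ref{L2}(i) gives, for the conditional
expectation $\Ex'$,
\[
\Ex'\phi(x_{\tau_i})=\lambda^{-1}\Ex'P\phi(x_{\tau_i-})
\le\lambda^{-1}\Ex'P\phi(x_{\tau_{i-1}}).
\]
By iteration, $\Ex'd(x_s)\le\lambda^{-j}P^jd(a)$ when
$\tau_j\le s<\tau_{j+1}$. Hence $\Ex\,d(x_s)\le\Ex\,d(\xi_s^a)$. By
\eqref{xi},
\[
D\le\Theta(h,a)\le\Theta(h,x)=\eps.
\]
For $b\ge J$, Lemma~\ref{L1} gives $W(0,a,b)\le\eps$. On the other hand,
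$\dist((a,b),\mathcal R_0)\ge d_K(a)=\mu h$.
\end{proof}

\begin{theorem}\label{T2}
Under the hypotheses of Theorem~\ref{T1}, suppose that $E$ is finite. Then for
every $t<T$,
\[
\Err_t(\eps)\asymp\min_{j\ge0}\bigl\{r_j+(j+2)\,\eps^{1/(j+2)}\bigr\}.
\]
In particular, $\Err_t(\eps)\asymp\eps^{1/(k+2)}$ if $k<\infty$. If $k=\infty$,
then $\eps^{-p}\Err_t(\eps)\to\infty$ as $\eps\downarrow0$ for every $p>0$.
\end{theorem}

\begin{proof}
Take $\eps\le1$ so small that $h=\omega^{-1}(\eps)\le1$. The numbers
$\ell_j=(j+2)\eps^{1/(j+2)}$ increase to infinity, while the $r_j$ are
nonincreasing. We compare $h$ with $\min_j(r_j+\ell_j)$.

Let $d_K(x)=h$ and $\Theta(h,x)=\eps$. Fix $j$ with $h>2r_j$, so that
$d_{K_j}(x)\ge h/2$. Let $\mu$ be the maximum of $d(F(x))$ over all
compositions $F$ of at most $j$ jump maps, including the identity. Put
$x'=(r_*x+\mu x_*)/(r_*+\mu)$. For each such $F$, the point $F(x)$ is within
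$\mu$ of $\Gamma$, and $\bar B(F(x_*),r_*)\subset\Gamma$. As $F$ is affine and
$\Gamma$ is convex, $F(x')\in\Gamma$. Thus $x'\in K_j$ and
$h/2\le|x-x'|\le C\mu$. For some $i\le j$, it follows that
\[
\eps\ge\frac{h^{i+1}}{(i+1)!}\,\pi_{\min}^i\,\mu
\ge\Bigl(\frac{ch}{i+2}\Bigr)^{i+2}.
\]
So $h\le C\ell_i\le C\ell_j$. We conclude that $h\le C(r_j+\ell_j)$ for all
$j$.

Conversely, let $j\ge0$ be the least index with $r_j\le\ell_j$, and put
$h_*=\min\{\ell_j,r_{j-1}\}$. Then $h_*\le\max\{2,r_0\}$ and
$\min_i(r_i+\ell_i)\le2h_*$. For $0<\mu\le1$, convexity provides
$x\in K_{j-1}$ with $d_K(x)=\mu h_*$. Since $P^id(x)=0$ for $i<j$, \eqref{Pj}
gives
\[
\omega(\mu h_*)\le C\sum_{i\ge j}\frac{\lambda^i(\mu h_*)^{i+2}}{(i+1)!}
\le\Bigl(\frac{C\mu h_*}{j+2}\Bigr)^{j+2}.
\]
For a small constant $\mu$, the right side is at most $\eps$. Hence
$h\ge\mu h_*$, and the formula follows from Theorem~\ref{T1}.

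Finally, the minimum is at least $\min\{r_{j-1},\ell_j\}$ for every $j$, and it
is at most $\ell_k$ if $k<\infty$. This gives the last two claims.
\end{proof}

\begin{theorem}\label{T3}
Suppose that Assumptions~\ref{A1} and~\ref{A2} and \textup{(J2)} hold, and let
$t<T$. If $k<\infty$, then $\Err_t(\eps)\asymp\eps^{1/(k+2)}$. If $k=\infty$,
then $\eps^{-p}\Err_t(\eps)\to\infty$ as $\eps\downarrow0$ for every $p>0$.
\end{theorem}

\begin{proof}
In view of \eqref{upper}, it suffices to prove the following: if $j\ge-1$ and
$K_j\ne K$, then $\Err_0(\eps)\ge c\,\eps^{1/(j+3)}$ for small $\eps$. In this
proof the constants depend on $j$.

Fix $x^\circ\in K_j\setminus K$. For small $h$, start from
$a=(1-h)\Pi x^\circ+hx^\circ$, so that $d_K(a)=h\,d_K(x^\circ)$. Put
\[
S_i=(1-h)K+hK_{j-i},\qquad0\le i\le j.
\]
These compact convex sets contain $K$, lie in $\Gamma$, and are within $Ch$ of
$K$. If $j\ge0$, then $a\in S_0$. For $i<j$ and $x\in S_i$, a convex
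combination of two jump controls gives $z\in U_2$ with $F_e(x,z)\in S_{i+1}$
for all $e$.

Use $v=\bar v(x)$ throughout. If $x\notin K$ and only $i<j$ jumps have
occurred, use the $z$ of least norm with the property just described. In all
other cases use $z=\bar z(\Pi x)$, for which $d_K(F_e(x,z))\le Cd_K(x)$.

Since $d_{S_i}\in\mathcal C$, Lemma~\ref{L2}(i) shows that the state stays in
$S_i$ between the $i$th and the $(i+1)$st jump, for $0\le i\le j$. Before the
$(j+3)$rd jump we have $d_K(x_s)\le Ch$, and once in $K$ the state remains
there. By Lemma~\ref{L2}(ii), there is $C_1$ such that the state enters $K$ by
time $C_1h$, provided the number $n_h$ of jumps in $[0,C_1h]$ is at most $j+2$.

The penalty therefore vanishes if $n_h\le j$, and it is at most $Ch^2$ if
$n_h\le j+2$. If $n_h\ge j+3$, its conditional expectation at the $(j+3)$rd
jump is at most $C$. Hence
\[
D\le Ch^2\,\Pb(n_h\ge j+1)+C\,\Pb(n_h\ge j+3)\le Ch^{j+3}.
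\]
For $b\ge J$ we have $W(0,a,b)\le Ch^{j+3}$, while
$\dist((a,b),\mathcal R_0)\ge ch$.
\end{proof}

\begin{remark}\label{Rem2}
Suppose that $m$ is only Lipschitz, as in \cite{Moon}, and that
$\sigma\not\equiv0$. The lower bounds above do not use the smoothness of $m$.
The upper bounds \eqref{upper} hold with $\sqrt{\varrho(\eps)}$ in place of
$\varrho(\eps)$; see the end of Section~\ref{S6}. So in Theorems~\ref{T2}
and~\ref{T3} it remains true that a H\"older bound holds if and only if
$k<\infty$.
\end{remark}

\subsection{Examples}\label{Sex}
In this subsection $g(x,v)=v$, $U_1$ is the closed unit ball, and $\sigma=0$.
Assumption~\ref{A2} then holds by Remark~\ref{Rem1}. The orders in the four
examples do not change if we add a Brownian term that a further control can
switch off, provided $\nabla m$ is Lipschitz.

\begin{example}[Crashes of fixed size]\label{E1}
Let $\Gamma=\{x\in[-1,1]^2:x_1+x_2\ge0\}$, with the single jump
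$F(x)=(qx_1,x_2)$, $0<q<1$. One may think of $x_1$ as stock, $x_2$ as cash and
$\Gamma$ as a solvency region. Condition (J1) holds with $S=\{(0,1/2)\}$. We
have
\[
K_j=\Gamma\cap\{q^jx_1+x_2\ge0\},\qquad K=\Gamma\cap\{x_2\ge0\},\qquad r_j=q^j.
\]
The two terms in \eqref{main1} balance when $j$ is close to
$\sqrt{\log\eps/\log q}$, and
\[
\Err_t(\eps)=\exp\Bigl(-(1+o(1))\sqrt{\log(1/q)\log(1/\eps)}\Bigr).
\]
\end{example}

\begin{example}[Crashes of random size]
Keep the same $\Gamma$. Let $F_e(x)=(ex_1,x_2)$ and
$\pi(\mathrm{d}e)=p\,e^{p-1}\mathrm{d}e$ on $E=(0,1)$, where $p>0$. Now
$K=\Gamma\cap\{x_2\ge0\}$ and $k=1$, but
\[
\Err_t(\eps)\asymp\eps^{1/(3+p)}.
\]
To see this, first take $x=(1,-h)$. Then $d(x)=0$ and
$P^jd(x)\le h\,\pi^{\otimes j}(e_1\cdots e_j<h)$. The right side equals
$h^{1+p}$ for $j=1$. It is at most $C^jh^{1+(p-1)^+}$ for $j\ge2$, by Markov's
inequality. Thus $\omega(h)\le Ch^{3+p}$. Conversely, if $d_K(x)=h$ is small,
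then $d(x)\ge ch$ or $x_2\le-ch$. In the second case $Pd(x)\ge ch^{1+p}$. So
$\omega(h)\ge ch^{3+p}$, and Theorem~\ref{T1} applies.
\end{example}

\begin{example}[Rotations]
Let $\Gamma=\{x\in\R^2:x_1\le1,\ |x|\le3\}$. Let the single jump be the
rotation about the origin by $\vartheta$ full turns, and take $S=\{0\}$.

If $\vartheta$ is rational with denominator $q\ge3$ in lowest terms, then $K$
is a regular $q$-gon and $k=q-1$. Hence $\Err_t(\eps)\asymp\eps^{1/(q+1)}$.

If $\vartheta$ is irrational, $K$ is the unit disc. Let $\delta_j(\vartheta)$
be the longest gap left by $0,\vartheta,\dots,j\vartheta$ in $\R/\mathbb Z$.
The farthest point of $K_j$ corresponds to this gap, so
$c\delta_j^2\le r_j\le C\delta_j^2$. For badly approximable $\vartheta$, the
gap $\delta_j$ is of order $1/j$. The minimum in \eqref{main1} is then reached,
up to a constant factor, at an index of order $\log(1/\eps)/\log\log(1/\eps)$,
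and
\[
\Err_t(\eps)\asymp\Bigl(\frac{\log\log(1/\eps)}{\log(1/\eps)}\Bigr)^2.
\]

Now let $\varphi>0$ be any function with $\varphi(\eps)\to0$ as
$\eps\downarrow0$, and put $\eps_j=(j+3)^{-(j+3)}$. For irrational $\vartheta$
and large $j$, \eqref{main1} gives
$\Err_t(\eps_j)\ge c\min\{r_j,1\}\ge c\delta_j^2$. For each $i$, the set of
$\vartheta$ such that $\delta_j(\vartheta)^4>\varphi(\eps_j)$ for some $j\ge i$
is open and contains the rationals. By Baire's theorem,
\[
\limsup_{\eps\downarrow0}\Err_t(\eps)/\varphi(\eps)=\infty
\]
for a residual set of angles.
\end{example}

\begin{example}[A controlled jump]
Let $\Gamma=[-2,2]$ and $F(x,z)=2x+z$ with $|z|\le1$. Then
$K_j=[-1-2^{-j},1+2^{-j}]$, so $k=\infty$. By Theorem~\ref{T3}, no H\"older
bound holds.
\end{example}

The lower bounds so far come from initial states outside $K$. For a suitable
cost, the same loss affects the value at every state of $K$.

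\begin{proposition}\label{P2}
With $g,\sigma,U_1$ as in this subsection, assume \textup{(J1)} and
$\inter K\ne\emptyset$. Let $l=0$, $m=(1-d_K)^+$ and
$T-t\ge\operatorname{diam}K+1$. Then
$V(t,a)-V_\eps(t,a)\asymp\omega^{-1}(\eps)$, uniformly in $a\in K$.
\end{proposition}

\begin{proof}
The upper bound is in \eqref{upper}. Feasible trajectories have $\mathcal M=0$
and a.s.\ no jump at $T$. So they end in $K$, and $V=1$ on $K$.

Let $h=\omega^{-1}(\eps)\le1$, and let $x$ attain the minimum in \eqref{omega}.
Move straight from $a$ to $\Pi x$, wait until time $T-h$, and then move to $x$
at unit speed. From the first jump onward, use $v=0$ instead. The state stays
in $K$ up to time $T-h$, and forever if a jump occurs by then. On the last
segment, each $P^jd$ is at most $P^jd(x)$. Hence $D\le\Theta(h,x)=\eps$. With
probability $\exp(-\lambda T)$ there is no jump, so
$J\le1-h\exp(-\lambda T)$. Lemma~\ref{L1} gives
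$V_\eps(0,a)\le1-h\exp(-\lambda T)$.
\end{proof}

\subsection*{Concluding Remarks}
Under our assumptions, the order of the error in the backward reachability
approach is set by the constraint and the jumps. In the setting of
Theorems~\ref{T2} and~\ref{T3}, it can be read from a discrete-time recursion
before any equation for $W$ is solved. Under (J2) with $k=\infty$, we have
excluded H\"older bounds but have not found the exact order. Nonlinear jump
maps and infinite jump intensity are not covered.

\section{Proof of Theorem~\ref{T0}}\label{S6}
Since $V\le C$ on $K$ and $J\ge0$, we may assume that $|a-a'|\le1$.

\subsection{Geometric Preliminaries}
Put $C_1=1+\max_K|\gamma|$ and $c_0=\rho/(s_0C_1)$. Let $y\in\partial K$, and
let $\mathbf n$ be a unit outer normal at $y$. By \eqref{inward},
$\langle\mathbf n,\gamma(y)\rangle\le-\rho/s_0$. So $|\gamma(y)|\ge\rho/s_0$
and $c_0<1$, and the unit vector $\hat\gamma(y)=\gamma(y)/|\gamma(y)|$
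satisfies $|\hat\gamma(y)+c_0\mathbf n|^2\le1-c_0^2$. For $x\in K$ we have
$\langle\mathbf n,y-x\rangle\ge0$. With $\varsigma=c_0^2/8$, it follows that
\begin{equation}\label{cone}
\langle\hat\gamma(y),y-x\rangle
\le\langle\hat\gamma(y)+c_0\mathbf n,y-x\rangle
\le(1-4\varsigma)|y-x|.
\end{equation}
Mollifying $\gamma/\max\{|\gamma|,\rho/s_0\}$ gives
$\zeta\in C_b^2(\R^n;\R^n)$ with $|\zeta|\le1$ everywhere and
$|\zeta-\hat\gamma|\le\varsigma/2$ on $\partial K$.

Let $\kappa=2C_1/\varsigma$. For $X,\Delta\in\R^n$ and $M>0$, define
\[
Q=(|\Delta|^2+\kappa^2M^2)^{1/2},\qquad
\Phi=Q-(1-\varsigma)\langle\zeta(X),\Delta\rangle.
\]
Then $\varsigma Q\le\Phi\le2Q$. A small constant $\eta\in(0,1)$ will be fixed
in Section~\ref{Spause}.

\subsection{Construction of a Feasible Control}
Regard $u=(v,z)$ as a predictable functional of the noise path, and fix
$0<\delta<\min\{1,\rho/C_1\}$. We construct a reference process $X$ with
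$X_0=a$ and a feasible process $Y$ with $Y_0=a'$. They alternate between two
modes.

\emph{Pause.} A pause starts whenever $Y\in\partial K$ and no pause is in
progress. It lasts for a time $\delta$. During a pause $X$ is frozen, and $Y$
uses the safe feedback.

\emph{Run.} Outside the pauses, $X$ follows \eqref{sde} with the control
obtained by applying $u$ to the noise from which all pauses have been cut out.
The process $Y$ is driven by the same noise increments and the same $v$. Its
jump control $\hat z_s$ is the projection of $z_s$ onto $Z(Y_{s-})$.

Let $L_s$ be the time spent in pauses up to $s$. The clock of $X$ then reads
$s-L_s$. Put
\[
M_s=\delta+\sup_{\tau\le s}\min\{d_K(X_\tau),\,T-\tau+L_\tau\}.
\]
Let $\Delta_s=Y_s-X_s$, except that a jump of $Y$ during a pause is omitted
from $\Delta$. Write $Q_s$ and $\Phi_s$ for the values at
$(X_s,\Delta_s,M_s)$. Let $\theta$ be the first time at which one of the
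following occurs:
\begin{enumerate}
\item[(a)] $d_K(X_s)\ge T-s+L_s$;
\item[(b)] $Q_s\ge\eta$;
\item[(c)] $N$ jumps during a pause;
\item[(d)] $s=T$.
\end{enumerate}
Any pause in progress ends at $\theta$. Afterwards $Y$ uses the safe feedback
until time $T$, while $X$ runs without further pauses until its own clock reads
$T$. This happens at time $T'=T+L_\theta$.

There are at most $1+T/\delta$ pauses. Each is an interval $(\tau,\tau']$
between stopping times, so the construction is a finite induction and gives $Y$
a predictable control. This control is feasible. Indeed, jumps take $Y$ from
$K$ into $K$, a run ends when $Y$ meets $\partial K$, and the safe feedback
preserves $K$.

By the strong Markov property of $(B,N)$ at the ends of the pauses, the noise
with the pauses cut out has the law of $(B,N)$. Hence $X$ and its control, read
on the clock of $X$, have the law of the original pair $(x,u)$. We compute
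$\mathcal M$ and $\nu$ from this copy, and set
\[
\Lambda=\delta+|a-a'|+\Ex\mathcal M+\Ex\int_0^T\nu_s\dd s.
\]
In integrals over runs, $\nu$ is read on the clock of $X$. Note that
$M_s\le\delta+\mathcal M$ for $s\le\theta$. For $s<\theta$ we have
$d_K(X_s)\le M_s$ and $\delta\le Q_s<\eta$. Also $|X_s|\le C$ for
$s\le\theta$.

\subsection{Estimate of $\Phi$ during a Pause}\label{Spause}
Consider a pause that starts at $y\in\partial K$, and a time before $\theta$.
The processes $X$ and $M$ are constant. By \eqref{inward} and the choice of
$\delta$, we have $\dot Y=\gamma(Y)$ and $|Y-y|\le(C_1-1)\delta$.

Put $w=y-\Pi X$. Then
\[
|\Delta-w|\le|Y-y|+d_K(X)\le C_1M\le\varsigma Q/2.
\]
Together with \eqref{cone}, this gives
\[
\langle\hat\gamma(y),\Delta\rangle\le(1-4\varsigma)|w|+|\Delta-w|
\le(1-3\varsigma)Q.
\]
Since $|X-y|\le C\eta$, we have
$\langle\hat\gamma(y),\zeta(X)\rangle\ge1-\varsigma$ for $\eta$ small. Now
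$\nabla_\Delta\Phi=\Delta/Q-(1-\varsigma)\zeta(X)$, and therefore
\[
\langle\hat\gamma(y),\nabla_\Delta\Phi\rangle
\le1-3\varsigma-(1-\varsigma)^2\le-\varsigma.
\]
Finally, $|\gamma(Y)-\gamma(y)|\le C\eta$ and $|\nabla_\Delta\Phi|\le2$. We can
thus fix $\eta$, independently of $\delta$, so that
\begin{equation}\label{pause}
\dot\Phi\le-c_1,\qquad c_1:=\varsigma\rho/(2s_0).
\end{equation}

\subsection{Estimate of $\Phi$ during a Run}
Between jumps and before $\theta$, the drift and diffusion coefficients of $X$
are bounded. Those of $\Delta$ are at most $C|\Delta|$. Moreover,
\begin{gather*}
|\nabla_\Delta\Phi|\le2,\qquad|\nabla_\Delta^2\Phi|\le C/Q,\qquad
|\nabla_X\nabla_\Delta\Phi|\le C,\\
|\nabla_X\Phi|+|\nabla_X^2\Phi|\le C|\Delta|,\qquad
0\le\partial_M\Phi\le\kappa.
\end{gather*}
With $M$ held fixed, the drift of $\Phi$ between jumps is therefore at most
$CQ$.

We next claim that
\begin{equation}\label{hoff}
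|\hat z_s-z_s|\le C(|\Delta_{s-}|+\nu_s).
\end{equation}
Under (J1) the left side is zero. Under (J2) with $k<\infty$, $K$ is a
polytope. So $Z(y)$ is defined by a consistent linear system in $z$ whose
matrix does not depend on $y\in K$. Hoffman's bound gives
\[
|\hat z-z|\le C\max_ed_K(F_e(Y,z))
\le C\bigl(|\Delta|+\max_ed_K(F_e(X,z))\bigr).
\]
Since $U_2$ is bounded, \eqref{hoff} follows.

A jump replaces $\Delta$ by $A_e\Delta+G_e(\hat z-z)$. With $M$ held fixed, the
new value of $\Phi$ is thus at most $C(Q+\nu)$, and jumps arrive at rate
$\lambda$. The increase of $M$, whether continuous or by jumps, contributes at
most $\kappa\,\mathrm{d}M$.

Combining these bounds with \eqref{pause} in It\^o's formula, we obtain
\[
\Ex\Phi_{s\wedge\theta}+c_1\Ex L_{s\wedge\theta}
\le C\Lambda+C\int_0^s\Ex\Phi_{\tau\wedge\theta}\dd\tau,\qquad s\le T.
\]
All stopped processes are bounded. By Gronwall's lemma,
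\begin{equation}\label{gron}
\sup_{s\le T}\Ex Q_{s\wedge\theta}+\Ex L_\theta\le C\Lambda.
\end{equation}

\subsection{Estimate of the Cost}
The probability that (b) occurs at $\theta$ is at most $\Ex Q_\theta/\eta$. The
probability of (c) is at most $\lambda\Ex L_\theta$. In case (a) we have
$T-\theta\le\mathcal M$, and in case (d) we have $\theta=T$. So \eqref{gron}
implies
\begin{equation}\label{left}
\Ex[T-\theta]+\Ex[T'-\theta]+\Ex|Y_\theta-X_\theta|\le C\Lambda.
\end{equation}

During runs before $\theta$, the running cost of $Y$ exceeds that of $X$ by at
most $C(|\Delta|+\nu)$, by \eqref{hoff}. At all other times it is bounded, and
these times have total length $L_\theta+T-\theta$. Since $l\ge0$, the expected
running cost of $Y$ exceeds that of $X$ by at most $C\Lambda$.

For the terminal cost, recall that $X_\theta$ is bounded and that $T'-\theta$
is $\mathcal F_\theta$-measurable. The standard moment estimates for
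\eqref{sde} give
\begin{equation}\label{mom}
\bigl|\Ex[X_{T'}-X_\theta\mid\mathcal F_\theta]\bigr|
+\Ex[|X_{T'}-X_\theta|^2\mid\mathcal F_\theta]\le C(T'-\theta).
\end{equation}
If $\nabla m$ is Lipschitz, Taylor's formula and \eqref{mom} show that
\[
|\Ex m(X_{T'})-\Ex m(X_\theta)|\le C\,\Ex[T'-\theta].
\]
If $\sigma\equiv0$, the same bound holds for Lipschitz $m$, because then
$\Ex|X_{T'}-X_\theta|\le C\,\Ex[T'-\theta]$. The same argument applies to $Y$
on $[\theta,T]$. By \eqref{left},
\[
|\Ex m(Y_T)-\Ex m(X_{T'})|\le C\Lambda.
\]
Thus $V(0,a')\le J(0,a;u)+C\Lambda$, with $C$ independent of $\delta$. Letting
$\delta\downarrow0$ proves Theorem~\ref{T0}.\qed

\medskip
If $m$ is only Lipschitz, \eqref{mom} and \eqref{left} bound the difference of
the terminal costs by $C(\Lambda+\sqrt\Lambda)$. This is the estimate used in
Remark~\ref{Rem2}.

\appendix
\section{Proof of Lemma~\ref{L2}}\label{App}
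The sets $\{y\in\partial K:y+s\gamma(y)\in\inter K\}$ are relatively open and
cover $\partial K$. By convexity they increase as $s\downarrow0$. Compactness
gives one $s_0$ that works on all of $\partial K$. Continuity of $\gamma$ and
the assumption on $\bar\sigma$ then give \eqref{inward}.

Let $\phi\in\mathcal C$ and $0<d_K(y)\le\rho$. Let $p\ne0$ be a subgradient of
$\phi$ at $y$. By \eqref{inward},
\[
0=\phi\bigl(y+s_0\gamma(y)+\rho p/|p|\bigr)
\ge s_0\langle p,\gamma(y)\rangle+\rho|p|.
\]
Hence every subgradient satisfies
$\langle p,\gamma(y)\rangle\le-\rho|p|/s_0$.

On a jump-free interval, the state solves $\dot x=\gamma(x)$ as long as
$0<d_K(x)\le\rho$. There the right derivative of $\phi(x_s)$ is the maximum of
$\langle p,\gamma(x_s)\rangle$ over the subgradients, and so it is nonpositive.
Taking $\phi=d_K$ shows that the state never reaches $\{d_K=\rho\}$. For
general $\phi$, the continuous nonnegative function $\phi(x_s)$ is
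nonincreasing on each interval where it is positive. This proves (i). If $\phi$
is the distance to $K$ in some norm, its subgradients outside $K$ have dual
norm one. Then $|p|\ge c$, which proves (ii).\qed

\end{document}
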